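# Limit theorems for the non-leading eigenvectors of the adjacency matrix and the normalized Laplacian of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known central limit theorems for spectral embeddings describe the $d$ eigenvectors that separate from the rest of the spectrum. We find the limit law of the others. For a latent position graph of at least polylogarithmic degree, any fixed number of non-outlier eigenvectors of the adjacency matrix, the normalized Laplacian or the regularized Laplacian have asymptotically independent Gaussian entries, with an explicit variance that depends on the latent position. This holds for all but a vanishing fraction of the eigenvectors. Under a regularity condition that every stochastic blockmodel with edge probabilities in $(0,1)$ satisfies, it holds for all non-outlier eigenvectors simultaneously, including those at the spectral edge. We deduce the joint limit law of the spectral embedding of a rank $d$ random dot product graph into dimension $d'>d$. This answers a question of Tang and Priebe and proves the Gaussian mixture limit conjectured by Yang, Priebe, Park and Marchette.

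## 1 Introduction

A spectral embedding represents the vertices of a graph by the rows of a matrix of eigenvectors. For a random dot product graph of rank $d$ embedded into $\mathbb R^d$, these rows are asymptotically normal. This was shown by Athreya et al. [2] for the adjacency matrix and by Tang and Priebe [27] for the normalized Laplacian, and it has since been extended to indefinite models and other normalizations [15, 22, 23]. All of these results rest on a gap after the $d$-th eigenvalue.

In applications $d$ is unknown, and one commonly embeds into a larger dimension $d'$. Tang and Priebe [27, Section 5] pose the limit law for $d'>d$ as an open problem. On the basis of simulations, Yang et al. [28] conjecture that in a stochastic blockmodel the extra coordinates are centered spherical Gaussians whose variance depends on the block. The model selection procedures of [25, 28] are built on this conjecture. The closest theoretical result is due to Taing and Levin [26], who bound the size of the extra coordinates when all edges have the same variance. They do not obtain a limit law.

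The extra eigenvectors lie at the edge of the noise spectrum, so the problem is one of random matrix theory. Asymptotic normality of eigenvectors is known for generalized and deformed Wigner matrices [5, 6, 8, 19]. For Erdős–Rényi graphs of degree at least $n^{\epsilon}$, it was proved in the bulk by Bourgade, Huang and Yau [7] and at the edge by He, Huang and Wang [17]. In these models the row sums of the noise variances are constant. This typically fails for a blockmodel, and the Laplacian has dependent entries as well. For dense matrices with a general variance profile, eigenstate thermalization [13, 14] controls quadratic forms of eigenvectors, which does not determine the law of their entries.

In this paper we prove a Gaussian limit for the eigenvectors of latent position graphs with a smooth positive kernel of any rank. It covers a general degree normalization, allows polylogarithmic degrees, and treats the bulk, edges and cusps of the spectrum by one argument. For random dot product graphs we also show that the extra coordinates are asymptotically independent of the first $d$, given the latent position.

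Section 2 describes the setting. Section 3 states the limit results and sketches their proofs. Section 4 determines when the extra coordinates are informative about the vertices, and compares the two embeddings in this respect. Section 5 lists what remains open. Complete proofs are in the appendix.

## 2 Background and Setting

**Definition 1** (Latent position graph). Let $F$ be a distribution with compact support $\mathcal X\subset\mathbb R^d$. Let $\kappa$ be a symmetric $C^\infty$ function on $\mathbb R^d\times\mathbb R^d$ with $0<\kappa<1$ on $\mathcal X^2$. Draw $X_1,X_2,\dots$ independently from $F$ and put $\mathbf P=(\rho_n\kappa(X_i,X_j))_{i,j\le n}$, where $\rho_n\le 1$. Given the $X_i$, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal and has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$.

A *random dot product graph* (RDPG) has $\kappa(x,y)=x^\top y$, with $\Delta=\mathbb E[XX^\top]$ invertible for $X\sim F$. A *stochastic blockmodel* has $\mathcal X$ finite.

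We assume throughout that $\rho_n\equiv1$ or $\rho_n\to0$, and write $\rho_\infty$ for the limit. We also assume
$$q^2:=n\rho_n\ge(\log n)^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. An event holds *with high probability* (w.h.p.) if its probability tends to one.

**Definition 2** (Normalizations and embeddings). Let $\mathbf D=\mathrm{diag}(\mathbf A\mathbf 1)$. For a $C^1$ function $b:(0,\infty)\to(0,\infty)$, set
$$\mathbf M=q^{-1}\,b(\mathbf D/q^2)\,\mathbf A\,b(\mathbf D/q^2).$$
The choice $b\equiv1$ gives $\mathbf A/q$. The choice $b(t)=t^{-1/2}$ gives $q\mathcal L(\mathbf A)$, where $\mathcal L(\mathbf A)=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The choice $b(t)=(t+\tau)^{-1/2}$ gives a multiple of the regularized Laplacian.

The *adjacency spectral embedding* (ASE) into $\mathbb R^{d'}$ has columns $|\lambda_j|^{1/2}u_j$, where $(\lambda_j,u_j)$ are the first $d'$ eigenpairs of $\mathbf A$. The *Laplacian spectral embedding* (LSE) is defined in the same way from $\mathcal L(\mathbf A)$. Eigenvalues may be ordered by value or by modulus. Signs of eigenvectors, and bases of multiple eigenspaces, are chosen uniformly at random.

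We write $\langle f\rangle=\int f\,dF$ and $t(x)=\int\kappa(x,y)\,dF(y)$.

### 2.1 Limit results for the leading eigenvectors

For an RDPG, let $\mathbf X$ have rows $X_i^\top$. Put $\mathbf T=\mathrm{diag}(\mathbf P\mathbf 1)$ and $\tilde{\mathbf X}=\rho_n^{1/2}\mathbf T^{-1/2}\mathbf X$. Let $\hat{\mathbf X}$ and $\breve{\mathbf X}$ be the ASE and LSE into $\mathbb R^d$.

**Theorem 2.1** ([27, Theorems 2.1 and 3.1]). *There are orthogonal matrices $\mathbf W_n,\tilde{\mathbf W}_n$ such that*
$$\hat{\mathbf X}\mathbf W_n-\rho_n^{1/2}\mathbf X=\rho_n^{-1/2}(\mathbf A-\mathbf P)\mathbf X(\mathbf X^\top\mathbf X)^{-1}+\mathbf R_n,$$
$$\breve{\mathbf X}\tilde{\mathbf W}_n-\tilde{\mathbf X}=\mathbf T^{-1/2}(\mathbf A-\mathbf P)\mathbf T^{-1/2}\tilde{\mathbf X}(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}+\tfrac12(\mathbf I-\mathbf D\mathbf T^{-1})\tilde{\mathbf X}+\tilde{\mathbf R}_n,$$
*where $\|\mathbf R_n\|_F\to0$ and $q\|\tilde{\mathbf R}_n\|_F\to0$ in probability.*

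We take $\mathbf W_n,\tilde{\mathbf W}_n$ to minimize the norms of the remainders, so that they do not depend on the labelling of the vertices. Put $\tilde\Delta=\mathbb E[XX^\top/t(X)]$ and $V(x,y)=x^\top y(1-\rho_\infty x^\top y)$. The limiting covariance matrices of the rows are
$$\Sigma(x)=\Delta^{-1}\mathbb E[XX^\top V(x,X)]\Delta^{-1},\qquad \tilde\Sigma(x)=\mathbb E\Big[\Big(\frac{\tilde\Delta^{-1}X}{t(X)}-\frac{x}{2t(x)}\Big)^{\otimes2}\frac{V(x,X)}{t(x)}\Big].$$

### 2.2 The quadratic vector equation

The noise in $\mathbf M$ has variance profile
$$s(x,y)=b(t(x))^2\,b(t(y))^2\,\kappa(x,y)(1-\rho_\infty\kappa(x,y)).$$
Let $Sf(x)=\int s(x,y)f(y)\,dF(y)$ and $s_0=\min_{\mathcal X^2}s>0$. For $\operatorname{Im}z>0$, the equation
$$-1/m_z=z+Sm_z\tag{2.1}$$
has a unique bounded solution $m_z:\mathcal X\to\mathbb C$ with positive imaginary part. For each $x$, the map $z\mapsto m_z(x)$ is the Stieltjes transform of a symmetric probability measure supported in $[-2\|S1\|_\infty^{1/2},2\|S1\|_\infty^{1/2}]$; see [1].

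Let $\mu$ be the measure with Stieltjes transform $\langle m_z\rangle$, and let $\lambda_+=\max\operatorname{supp}\mu$. We define $t_n,s_n,S_n,m_{n,z},\mu_n$ in the same way, with $F$ replaced by the empirical law $F_n$ of $X_1,\dots,X_n$ and $\rho_\infty$ replaced by $\rho_n$.

**Definition 3.** A point $\lambda\in\mathbb R$ is *regular* if $\liminf_{\eta\downarrow0}\|m_{\lambda+i\eta}\|_\infty<\infty$. An eigenvalue of $\mathbf M$ is an *outlier* if its distance from $\operatorname{supp}\mu_n$ exceeds $\eta_n:=(\log n)^{-24}$.

**Proposition 2.2.**

*(a) The regular points form an open set of full $\mu$-measure which contains $\mathbb R\setminus\operatorname{supp}\mu$. The solution $m_z$ extends continuously to this set.*

*(b) For each regular $\lambda\in\operatorname{supp}\mu$ there is a unique continuous $\sigma_\lambda:\mathcal X\to(0,\infty)$ with*
$$\sigma_\lambda^2=|m_\lambda|^2\,S\sigma_\lambda^2,\qquad\langle\sigma_\lambda^2\rangle=1.\tag{2.2}$$
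*It is continuous in $\lambda$, and it satisfies $\sigma_{-\lambda}=\sigma_\lambda$ and $\operatorname{Im}m_\lambda=\langle\operatorname{Im}m_\lambda\rangle\sigma_\lambda^2$.*

*(c) Every real number is regular if*
$$\int\|s(x,\cdot)-s(y,\cdot)\|_\infty^{-2}\,dF(y)>s_0^{-2}\quad\text{for all }x\in\mathcal X.\tag{2.3}$$

This proposition adapts ideas of [1], where a condition like (2.3) was introduced. The integral in (2.3) is infinite for every stochastic blockmodel. It is also infinite whenever small balls of radius $r$ centered in $\mathcal X$ have mass at least $cr^2$.

## 3 Limit results for the non-leading eigenvectors

Our main result is the following. Below, $X\sim F$, and $Z,Z'$ are independent standard normal vectors, independent of $X$.

**Theorem 3.1.** *Fix $k\ge1$, a compact set $\Lambda$ of regular points, and a bounded continuous $\phi:\mathcal X\times\mathbb R^k\to\mathbb R$. Then*
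$$\sup\Big|\frac1n\sum_{i=1}^n\phi\big(X_i,\sqrt n\,u_1(i),\dots,\sqrt n\,u_k(i)\big)-\mathbb E\,\phi\big(X,\sigma_{\lambda_1}(X)Z_1,\dots,\sigma_{\lambda_k}(X)Z_k\big)\Big|\longrightarrow0$$
*in probability. The supremum is over all orthonormal eigenvectors $u_1,\dots,u_k$ of $\mathbf M$ whose eigenvalues $\hat\lambda_a$ lie in $\Lambda$ and are not outliers, and $\lambda_a$ is a point of $\operatorname{supp}\mu$ nearest to $\hat\lambda_a$. W.h.p. there are at most $n^{o(1)}$ outliers.*

**Remark.** Under (2.3) the theorem covers every non-outlier eigenvector. For arbitrary $F$ it covers all but a vanishing fraction of the eigenvectors. Indeed, the spectral distribution of $\mathbf M$ converges to $\mu$ by Lemma B.2 and (B.3), and Proposition 2.2(a) applies.

The companion result gives the limit law of an embedding into dimension $d'=d+k$.

**Theorem 3.2.** *Consider an RDPG and fix $k\ge1$. Write the ASE and LSE into $\mathbb R^{d+k}$ as $[\hat{\mathbf X}\mid\hat{\mathbf Y}]$ and $[\breve{\mathbf X}\mid\breve{\mathbf Y}]$.*

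*(a) Suppose the edge $\lambda_+$ for $b\equiv1$ is regular, and put $\sigma=\sigma_{\lambda_+}$. Then for each fixed $i$,*
$$\Big(X_i,\ \sqrt n(\mathbf W_n^\top\hat X_i-\rho_n^{1/2}X_i),\ (n/\rho_n)^{1/4}\hat Y_i\Big)\xrightarrow{d}\Big(X,\ \Sigma(X)^{1/2}Z',\ \lambda_+^{1/2}\sigma(X)Z\Big).$$

*(b) Suppose the edge $\tilde\lambda_+$ for $b(t)=t^{-1/2}$ is regular, and let $\tilde\sigma$ be the corresponding solution of (2.2). Then for each fixed $i$,*
$$\Big(X_i,\ n\rho_n^{1/2}(\tilde{\mathbf W}_n^\top\breve X_i-\tilde X_i),\ (n^3\rho_n)^{1/4}\breve Y_i\Big)\xrightarrow{d}\Big(X,\ \tilde\Sigma(X)^{1/2}Z',\ \tilde\lambda_+^{1/2}\tilde\sigma(X)Z\Big).$$

*In both cases the empirical law of the $n$ triples converges weakly, in probability, to the same limit.*

For blockmodels the regularity hypothesis is automatic.

**Corollary 3.3.** *Consider an RDPG with $F=\sum_l\pi_l\delta_{\nu_l}$, a finite mixture of point masses.*

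*(a) Given $X_i=\nu_l$, the centered and scaled $i$-th row of the ASE converges to the centered normal law with block diagonal covariance $\operatorname{diag}(\Sigma(\nu_l),\lambda_+\sigma^2(\nu_l)\mathbf I_k)$. The same holds for the LSE with $\tilde\Sigma,\tilde\lambda_+,\tilde\sigma$.*

*(b) Let $\mathbf U\in\mathbb R^{n\times k}$ contain the $k$ extra unit eigenvectors of $\mathbf A$. Let $w$ be a unit vector that depends only on the block labels and sums to zero on each block. Then*
$$\Big(\sum_iw_i^2\sigma^2(X_i)\Big)^{-1/2}\sqrt n\,\mathbf U^\top w\xrightarrow{d}\mathcal N(0,\mathbf I_k).$$
*The same holds for $\mathcal L(\mathbf A)$ with $\tilde\sigma$.*

Part (a) is the limit conjectured in [28], with its variances identified. For a single block, part (b) extends the normality of edge eigenvectors in [17] from degree $n^\epsilon$ to polylogarithmic degree, although without a rate.

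### 3.1 Proof sketch for Theorems 3.1 and 3.2

We first show that a non-outlier eigenvector of $\mathbf M$ is an approximate eigenvector of a matrix $\mathbf H$ with independent centered entries, with error $O((\log n)^{-4})$. This removes both the signal and the random normalization. Since the error far exceeds the eigenvalue spacing, we then describe *all* approximate eigenvectors of $\mathbf H$.

This point of view is due to Backhausz and Szegedy [3], who applied it to regular graphs through entropy inequalities; see also [12]. Their argument leaves the variance undetermined, because mass may escape to a few vertices. For edge eigenvectors of regular graphs this was ruled out in [18] by a microscopic analysis. Our argument has three steps.

1. *No mass escapes* (Appendix C). Large coordinates of an approximate eigenvector act as a random source for the other coordinates. Since $\mathbf H$ has many eigenvalues near $\lambda$, such a source would produce a response that is too large. We prove this by a net and small-ball argument in the spirit of [24].

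2. *The variance is $\sigma_\lambda^2$* (Appendix D). We classify the eigenvectors of a limiting free model, using a Fock space factorization of the kind found in [21]. The result transfers to $\mathbf H$ by linearization [16] and the inequalities of [4, 9].

3. *The law is Gaussian* (Appendix E). For a Gaussian block matrix, the approximate eigenvectors lie near a rotation invariant random subspace of small dimension. As in Dvoretzky's theorem, all vectors in this subspace look Gaussian on each block. This is a statement about a maximum, and it transfers to $\mathbf H$ by the Lindeberg method for smoothed maxima [10].

## 4 Subsequent Inference

The extra coordinates have mean zero, but their variance can depend on the vertex. The next result says exactly when it does.

**Proposition 4.1.** *Suppose $\lambda_+$ is regular. Then $\sigma_{\lambda_+}\equiv1$ if and only if $S1$ is constant. For a blockmodel with $\rho_n\to0$ and invertible block matrix $\mathbf B$, and for either embedding, this happens if and only if all blocks have the same expected degree.*

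Consider two blocks with $r=\sigma^2(\nu_1)/\sigma^2(\nu_2)\ne1$. Discard the first $d$ coordinates, and classify vertex $i$ by comparing $\|\hat Y_i\|$ with the Bayes threshold of the limiting mixture. By Theorem 3.2, the misclassified fraction converges in probability to the Bayes risk $e_k$ of that mixture. The $k$ limiting coordinates are conditionally i.i.d., so Chernoff's theorem [11] gives
$$\lim_{k\to\infty}-\frac{\log e_k}{k}=\sup_{0<\alpha<1}\frac{\log(\alpha r+1-\alpha)-\alpha\log r}{2}=\frac{h-1-\log h}{2},\qquad h=\frac{\log r}{r-1}.$$
Thus a bounded number of the eigenvectors usually discarded as noise recover all but an arbitrarily small fraction of the labels. In the two-block simulation of [28], where $B_{11}=0.2$, $B_{12}=0.1$, $B_{22}=0.25$ and the blocks have equal size, equations (2.1) and (2.2) give $\lambda_+\approx0.73$ and $\sigma^2\approx(0.73,1.27)$.

The two embeddings differ in what their extra coordinates record. Let $\rho_n\to0$ and take a degree-corrected blockmodel $\kappa((\theta,l),(\theta',l'))=\theta\theta'B_{ll'}$. For the Laplacian, $s=\kappa/(t\otimes t)$ does not depend on $\theta,\theta'$. Hence (2.3) holds whatever the law of the degree parameters, and $\tilde\sigma$ depends only on the community. For the adjacency matrix the degree enters already in rank one. With $\kappa(x,y)=xy$ and a regular edge,
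$$\sigma^2(x)\propto\frac{x}{(\lambda_+-\gamma x)^2},\qquad\gamma=-\int y\,m_{\lambda_+}(y)\,dF(y)>0.$$
This is strictly increasing in $x>0$, whereas $\tilde\sigma\equiv1$.

## 5 Summary and Conclusions

We have extended the distributional theory of spectral embeddings from the leading eigenvectors to the rest of the spectrum, and obtained the limit law of embeddings whose dimension exceeds the rank.

Several questions remain. The exponent $C_0$ in our proof is large, whereas [27] needs only $n\rho_n=\omega(\log^4n)$. We give no rates of convergence, and $d'-d$ is fixed. Finally, Theorem 3.2 does not cover an edge that is not regular. By analogy with deformed Wigner matrices [20], we expect eigenvectors to localize partially at such edges, which would lead to a different limit.

## Appendix A. Proofs of Propositions 2.2 and 4.1

Throughout the appendix we condition on a sequence $X_1,X_2,\dots$ for which $F_n\to F$ weakly. Then $s_n\to s$ uniformly, and $S_nf\to Sf$ uniformly for continuous $f$. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

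For fixed $z$, the functions $1/m_{n,z}=-z-S_nm_{n,z}$ are bounded and equicontinuous. Uniqueness in (2.1) therefore gives $m_{n,z}\to m_z$ uniformly, and so $\mu_n\to\mu$ weakly.

Write $z=\lambda+i\eta$, $m=m_z$ and $v=\operatorname{Im}m$. The imaginary part of (2.1), together with $Sv\ge s_0\langle v\rangle$, gives
$$v=|m|^2(\eta+Sv),\qquad\langle|m|^2\rangle\le s_0^{-1},\qquad|m|\le(s_0\langle v\rangle)^{-1}.\tag{A.1}$$

**Lemma A.1.** *A compact set $\Lambda$ of regular points has a compact neighborhood $\Lambda'$ with the following properties. For large $n$, both $m_z$ and $m_{n,z}$ are uniformly bounded and uniformly $\frac13$-Hölder in $z$ on $\{\operatorname{Re}z\in\Lambda',\ 0\le\operatorname{Im}z\le1\}$. With $\Lambda_n=\Lambda'\cap\operatorname{supp}\mu_n$,*
$$\operatorname{Im}m_{n,\lambda+i\eta}(x)\ge c\eta^{2/3}\qquad(\lambda\in\Lambda_n,\ 0<\eta\le1,\ x\in\mathcal X).\tag{A.2}$$
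*Every limit point of a sequence $\lambda_n\in\Lambda_n$ lies in $\operatorname{supp}\mu$.*

*Proof.* We first show that $|z|,\|m_z\|_\infty\le C_1$ implies $\|\partial_zm_z\|_\infty\le C\eta^{-2/3}$. The same argument applies to $m_{n,z}$.

By (2.1) and (A.1), $|m|\asymp1$ and $v\asymp\langle v\rangle\ge c\eta$. Differentiating (2.1) shows that $h=\partial_zm/v$ satisfies
$$h=m^2/v+e\,Qh,\qquad e=m^2/|m|^2,\qquad Qh=\frac{S(vh)}{\eta+Sv}.$$
The kernel of $Q$ with respect to $F$ is bounded above and below by positive constants, and $1-Q1\asymp\eta/\langle v\rangle$.

Let $|h|$ be maximal at $x_0$. Put $f=h/h(x_0)$, $\alpha=\overline{e(x_0)}$ and $\epsilon=(\langle v\rangle\|h\|_\infty)^{-1}$. We claim that $\epsilon\ge c\langle v\rangle^2$, and may assume $\epsilon\le1$. We have $f=eQf+O(\epsilon)$. Evaluating at $x_0$ and using $|f|\le1$ gives
$$Q|f-\alpha|^2(x_0)\le C\epsilon,\qquad1-Q1(x_0)\le C\epsilon.$$
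Hence $\langle|f-\alpha|^2\rangle\le C\epsilon$, and $Qf=\alpha+O(\sqrt\epsilon)$ everywhere. It follows that $\langle|e-1|^2\rangle\le C\epsilon$. Since $|e-1|=2v/|m|$, the claim follows.

Thus $|\partial_zm|\le C\langle v\rangle^{-2}$. Also $|\partial_zm|\le v/\eta$, as for any Stieltjes transform. Together these give $|\partial_zm|\le C\eta^{-2/3}$.

If $\lambda$ is regular, there are a constant $C_1$ and arbitrarily small $\eta_0$ such that $\|m_{\lambda+i\eta_0}\|_\infty$ and, for large $n$, $\|m_{n,\lambda+i\eta_0}\|_\infty$ are at most $C_1/2$. Move from $\lambda+i\eta_0$ horizontally by at most $\eta_0$, and then down. As long as the norm stays below $C_1$, the solution changes by at most $C\eta_0^{1/3}$. For small $\eta_0$ the norm therefore never reaches $C_1$. The Hölder bound follows by integrating the derivative bound, and compactness gives a neighborhood of $\Lambda$. Take $\Lambda'$ inside its interior.

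Near $\Lambda'$ the measure $\mu_n$ has a continuous density. By continuity, it suffices to prove (A.2) at points $\lambda$ where this density is positive. We drop the subscript $n$. The function $p=\operatorname{Im}m_\lambda/\langle\operatorname{Im}m_\lambda\rangle$ satisfies $Sp=p/|m_\lambda|^2$. Integrating $v/|m_z|^2=\eta+Sv$ against $p$ gives
$$\eta=\big\langle pv\,(|m_z|^{-2}-|m_\lambda|^{-2})\big\rangle\le C\eta^{1/3}\max v\le C\eta^{1/3}\min v.$$
This is (A.2).

At a limit point of $\lambda_n\in\Lambda_n$ we obtain $\langle\operatorname{Im}m_{\lambda+i\eta}\rangle\ge c\eta^{2/3}$. Off $\operatorname{supp}\mu$ this quantity is $O(\eta)$, which proves the last assertion. ∎

**Lemma A.2.** *For $j=1,2$, let $m_j$ and $\sigma_j>0$ be continuous functions with $\sigma_j^2=|m_j|^2S\sigma_j^2$ and $\langle\sigma_j^2\rangle=1$. If a continuous $h\ne0$ satisfies $h=\bar m_1m_2Sh$, then $\sigma_1=\sigma_2$ and $h=\langle h\rangle\sigma_1^2$.*

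*Proof.* Let $|h|/(\sigma_1\sigma_2)$ attain its maximum $N$ at $x_0$. At that point,
$$|h|\le N|m_1m_2|\,S(\sigma_1\sigma_2)\le N|m_1m_2|(S\sigma_1^2)^{1/2}(S\sigma_2^2)^{1/2}=N\sigma_1\sigma_2=|h|.$$
Recall that $s>0$ and $\operatorname{supp}F=\mathcal X$. Equality in the first step makes $h/(\sigma_1\sigma_2)$ constant. Equality in the second makes $\sigma_1/\sigma_2$ constant, hence equal to one. ∎

*Proof of Proposition 2.2.* (a) Lemma A.1 gives openness and the continuous extension. By (A.1), $\mu$ has a bounded density, and every point where $\langle v\rangle$ has a positive limit is regular. These points have full measure. Finally, $|m_z(x)|\le1/\operatorname{dist}(z,\operatorname{supp}\mu)$ for $F$-almost every $x$, and hence for all $x$ by continuity.

(b) Where the density of $\mu$ is positive, $\operatorname{Im}m_\lambda/\langle\operatorname{Im}m_\lambda\rangle$ solves (2.2). Such points are dense among the regular points of $\operatorname{supp}\mu$. Locally in $\lambda$, the solutions of (2.2) are equicontinuous and bounded above and below, so taking limits gives existence. Lemma A.2 gives uniqueness and the formula for $\operatorname{Im}m_\lambda$. Uniqueness and compactness give continuity in $\lambda$, and $m_{-\lambda}=-\bar m_\lambda$ gives the symmetry.

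(c) If $\lambda$ is not regular, there are $z_j\to\lambda$ and $x_j\to x$ with $1/m_{z_j}(x_j)\to0$. By (2.1) and (A.1),
$$|1/m_{z_j}(y)|\le s_0^{-1/2}\|s(x,\cdot)-s(y,\cdot)\|_\infty+o(1).$$
Fatou's lemma and $\langle|m|^2\rangle\le s_0^{-1}$ now contradict (2.3). ∎

*Proof of Proposition 4.1.* Approaching $\lambda_+$ from the right shows that $a=-1/m_{\lambda_+}$ is positive. By (2.1), $\lambda_+=a+S(1/a)$. If $\sigma_{\lambda_+}\equiv1$, then $a^2=S1$. Evaluating at a maximum and at a minimum of $a$ gives $2\max a\le\lambda_+\le2\min a$, so $S1$ is constant. Conversely, if $S1$ is constant, then $m_z$ is the Stieltjes transform of a semicircle law and does not depend on $x$. In that case $\sigma\equiv1$ solves (2.2).

For a sparse blockmodel, $S1=t$ for the adjacency matrix. For the Laplacian, $S1\equiv c$ means $\sum_lB_{jl}\pi_l(1/t_l-c)=0$ for all $j$. Since $\mathbf B$ is invertible, this is equivalent to $t\equiv1/c$. ∎

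## Appendix B. Reduction to approximate eigenvectors

Fix $\Lambda,\Lambda',\Lambda_n$ as in Lemma A.1. Let $\mathbf A^\circ$ be $\mathbf A$ with independent $\mathrm{Bernoulli}(P_{ii})$ entries added on the diagonal. Put
$$\mathbf N=\operatorname{diag}\big(b(t_n(X_i))\big),\qquad\mathbf H=q^{-1}\mathbf N(\mathbf A^\circ-\mathbf P)\mathbf N,\qquad\mathbf G(z)=(\mathbf H-z)^{-1}.$$
The entries $H_{ij}$, $i\le j$, are independent and centered. They are bounded by $C/q$ and have variance $s_n(X_i,X_j)/n$. A function $f$ on $\mathcal X$ acts as the matrix $\operatorname{diag}(f(X_i))$.

Let $E_{ij}$ be the symmetric matrix with ones in positions $(i,j),(j,i)$ and zeros elsewhere. Let $l_{ij}$, $i\le j$, be the creation operators on a full Fock space, and let $\varphi$ be the vacuum state. The free model of $\mathbf H$ is
$$\mathbf H_{\rm free}=\ell_n+\ell_n^*,\qquad\ell_n=\sum_{i\le j}\sqrt{s_n(X_i,X_j)/n}\;E_{ij}\otimes l_{ij}.$$
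Direct computation gives $\ell_n^*f\ell_n=S_nf$. With $m=m_{n,z}$, equation (2.1) then yields
$$\mathbf H_{\rm free}-z=(1+\ell_n^*m)\,m^{-1}\,(1+m\ell_n).$$
For large $\operatorname{Im}z$, invert by Neumann series and use that $\ell_n^*$ annihilates the vacuum. This gives $(\mathrm{id}\otimes\varphi)(\mathbf H_{\rm free}-z)^{-1}=m_{n,z}$, which extends to all $z$ by analyticity. Since $\varphi$ is faithful on the algebra generated by the $l_{ij}+l_{ij}^*$, the spectrum of $\mathbf H_{\rm free}$ is $\operatorname{supp}\mu_n$.

We use [4, Theorems 2.1 and 2.8] and the resolvent universality and sharp concentration theorems of [9, Section 2] in the following form.

**Theorem B.1** ([4, 9]). *Let $\mathbf Y$ be an $N\times N$ deterministic symmetric matrix plus a sum of independent centered symmetric matrices of norm at most $\epsilon_1\le1$. Suppose that $\|\mathbb E(\mathbf Y-\mathbb E\mathbf Y)^2\|=O(1)$, and that the covariance matrix of the entries of $\mathbf Y$ has norm at most $\epsilon_2^2\le1$. Let $\mathbf Y_{\rm free}$ be the semicircular model with the same mean and covariance.*

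*With probability $1-O(1/N)$, the spectrum of $\mathbf Y$ lies within $O((\epsilon_1^{1/3}+\epsilon_2^{1/2})\log N)$ of that of $\mathbf Y_{\rm free}$. For $\eta=\operatorname{Im}z\in(0,1]$,*
$$\|\mathbb E(\mathbf Y-z)^{-1}-(\mathrm{id}\otimes\varphi)(\mathbf Y_{\rm free}-z)^{-1}\|=O\big((\epsilon_1+\epsilon_1^3\log N+\epsilon_2^2)\eta^{-5}\big).$$
*For Gaussian $\mathbf Y$ both statements hold with $\epsilon_1=0$.*

For $\mathbf H$ we have $\epsilon_1=O(1/q)$ and $\epsilon_2=O(n^{-1/2})$. Hence w.h.p. $\|\mathbf H\|\le C$, and the spectrum of $\mathbf H$ lies within $\eta_n/4$ of $\operatorname{supp}\mu_n$.

**Lemma B.2.** *Let $\Pi$ be a deterministic real orthogonal projection of rank at most $q^{1/8}$. W.h.p., for all $z$ with $|\operatorname{Re}z|\le C$ and $\eta_n^7\le\operatorname{Im}z\le1$,*
$$\|\Pi(\mathbf G(z)-m_{n,z})\Pi\|+n^{-1}|\operatorname{tr}(\mathbf G(z)-m_{n,z})|\le\eta_n^7.\tag{B.1}$$

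*Proof.* Fix a real unit vector $e$ and let $a=\mathbf Ge$. Replace $H_{ij}$ by an independent copy $H'_{ij}$, and denote the resulting objects by primes. Two applications of the resolvent identity give
$$|e^\top(\mathbf G-\mathbf G')e|\le C|H_{ij}-H_{ij}'|\,\Psi_{ij}(a),\qquad\Psi_{ij}(a)=|a_ia_j|+\frac{|a_i|^2+|a_j|^2}{q\eta}.$$
By symmetry, the same bound holds with $a'$ in place of $a$. Since $a$ is independent of $H'_{ij}$ and $a'$ is independent of $H_{ij}$, the Efron–Stein inequality gives
$$\operatorname{Var}(e^\top\mathbf Ge)\le\frac Cn\sum_{i,j}\mathbb E\Psi_{ij}(a)^2\le Cq^{-2}\eta^{-6}.$$
With Theorem B.1, this yields $\mathbb E|e^\top(\mathbf G-m_{n,z})e|\le Cq^{-1}\eta^{-5}$. By polarization, the left side of (B.1) has expectation at most $Cq^{-3/4}\eta^{-5}$. It is also $C\eta_n^{-14}$-Lipschitz in $z$. Markov's inequality on a grid of polylogarithmic size finishes the proof when $C_0$ is large. ∎

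Combining (B.1) with (A.2), we have w.h.p.
$$\operatorname{tr}\big((\mathbf H-\lambda)^2+\eta^2\big)^{-1}\ge cn\eta^{-1/3}\qquad(\lambda\in\Lambda_n,\ \eta_n^7\le\eta\le1).\tag{B.2}$$

**Lemma B.3.** *The following hold w.h.p.*

*(a) $\mathbf M$ has at most $n^{o(1)}$ outliers.*

*(b) For every unit eigenvector $u$ of $\mathbf M$ with non-outlier eigenvalue $\hat\lambda\in\Lambda$, there is $\lambda\in\Lambda_n$ with $|\lambda-\hat\lambda|\le\eta_n$ and $\|(\mathbf H-\lambda)u\|\le C(\log n)^{-4}$.*

*(c) For an RDPG with $\lambda_+$ regular, eigenvalues $d+1,\dots,d+k$ of $\mathbf M$ are not outliers and have modulus $\lambda_++o(1)$.*

*Proof.* Since $\kappa$ is $C^\infty$, it is within $q^{-2}$ on $\mathcal X^2$ of a symmetric polynomial of degree $q^{o(1)}$. Hence $q^{-1}\mathbf N\mathbf P\mathbf N=\mathbf R+O(1/q)$ in norm, where $\mathbf R$ is deterministic and symmetric of rank $r_n=q^{o(1)}$. By Bernstein's inequality, w.h.p. $\Gamma:=b(\mathbf D/q^2)\mathbf N^{-1}=\mathbf I+O(q^{-1}\sqrt{\log n})$. Therefore
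$$\mathbf M=\Gamma\big(\mathbf H+\mathbf R+O(1/q)\big)\Gamma=\mathbf H+\Gamma\mathbf R\Gamma+O(q^{-1/2}).\tag{B.3}$$

(a) The points at distance more than $\eta_n/2$ from $\operatorname{supp}\mu_n$ form at most $C/\eta_n$ intervals. Each contains no eigenvalue of $\mathbf H$, and hence at most $2r_n$ eigenvalues of $\mathbf H+\Gamma\mathbf R\Gamma$. Now use (B.3).

(b) Take $\lambda\in\Lambda_n$ within $\eta_n$ of $\hat\lambda$, and put $z=\lambda+i\eta_n$. The first form of (B.3) gives $(\mathbf H-z)u=y+O(\eta_n)$, where $y=-\mathbf R\Gamma u$. Hence $\|\mathbf G(z)y\|\le C$. The vector $y$ lies in the range of $\mathbf R$, so (B.1) and (A.2) give
$$\|\mathbf G(z)y\|^2=\eta_n^{-1}\,y^\top\operatorname{Im}\mathbf G(z)\,y\ge c\eta_n^{-1/3}\|y\|^2.$$
Thus $\|y\|\le C\eta_n^{1/6}=C(\log n)^{-4}$.

(c) Let $\lambda_{n,+}=\max\operatorname{supp}\mu_n$. All points of $[\lambda_+,\infty)$ are regular, so Lemma A.1 and $\mu_n\to\mu$ give $\lambda_{n,+}\to\lambda_+$. Let $N$ be the number of eigenvalues of $\mathbf H$ within $\eta_n/2$ of $\lambda_{n,+}$. Then (B.2) with $\eta=\eta_n^7$ gives
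$$cn\eta_n^{-7/3}\le N\eta_n^{-14}+4n\eta_n^{-2},$$
so $N\to\infty$. For an RDPG we may take $\mathbf R=q^{-1}\mathbf N\mathbf P\mathbf N$. This matrix is positive semidefinite of rank $d$, with nonzero eigenvalues of order $q$. By (B.3) and interlacing, $\mathbf M$ has $d$ eigenvalues of order $q$, and the next $k$ in either ordering have modulus within $\eta_n$ of $\lambda_{n,+}$. Since $\mu_n$ is symmetric, they are not outliers. ∎

## Appendix C. No mass escapes

**Lemma C.1.** *There is $L_0$ such that w.h.p. the following holds. If $\lambda\in\Lambda_n$, $\|u\|^2=n$ and $\|(\mathbf H-\lambda)u\|\le C\sqrt n(\log n)^{-4}$, then*
$$\frac1n\sum_{i:|u_i|>L}u_i^2\le C'\big(L^{-1/3}+(\log n)^{-1/3}\big)\qquad\text{for all }L\ge L_0.$$

*Proof.* For dyadic $\theta\in[L_0/2,\sqrt n]$, put
$$\eta=\max\{\theta^{-1},(\log n)^{-4}\},\qquad\beta=\theta^{-2}\log\theta.$$
Let $I=\{i:|u_i|>\theta\}$ and $J=\{i:\theta<|u_i|\le2\theta\}$. We show that, for a large constant $K$, w.h.p. $\|u_J\|^2\le K\eta^{1/3}n$ for all $u$ and $\theta$. Summing over $\theta$ then proves the lemma. We work on the event that $\|\mathbf H\|\le C$ and (B.2) holds. The constants below do not depend on $K$.

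*Step 1: discretization.* Suppose $\|u_J\|^2>K\eta^{1/3}n$. Move $\lambda$ to a point of an $\eta$-net of $\Lambda_n$, so that $\|(\mathbf H-\lambda)u\|\le C\eta\sqrt n$. Put
$$\mathbf Q=\big((\mathbf H_{I^cI^c}-\lambda)^2+\eta^2\big)^{-1/2}.$$
Multiplying the rows $I^c$ of $(\mathbf H-\lambda)u$ by $\mathbf Q$ gives $\|\mathbf Q\mathbf H_{I^cI}u_I\|\le C\sqrt n$.

Round the entries of $u_I$ toward zero to multiples of $\eta\theta$, and call the result $w$. Since $|I|\le n/\theta^2$, we have $\|w-u_I\|\le\eta\sqrt n$. Therefore
$$\|\mathbf Q\mathbf H_{I^cI}w\|\le C_2\sqrt n,\qquad\operatorname{tr}\mathbf Q^2\ge cn\eta^{-1/3}.\tag{C.1}$$
The second bound follows from (B.2) and interlacing, since deleting $I$ changes the trace by at most $C|I|/\eta^2\le Cn$. We also have $\|w_J\|^2\ge K\eta^{1/3}n/4$, and $|w_i|\le2\theta$ on $J$.

Let $N=n/\theta^2\ge1$. There are at most $(2e\theta^2)^N$ pairs $(I,J)$. The vector $w/(\eta\theta)$ is an integer point in a ball of radius $\sqrt N/\eta$ and dimension at most $N$, so it takes at most $(C\theta)^N$ values. In total there are at most $e^{C\beta n}$ choices of $(\lambda,I,J,w)$.

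*Step 2: a small-ball bound.* Fix one such choice. Condition on all entries except $H_{ji}$ with $j\notin I$, $i\in J$. This fixes $\mathbf Q$, and we may assume the second bound in (C.1). Let $y=\mathbf H_{I^cI}w$ and $\zeta=\sqrt\beta\,\mathbf Q\xi$, where $\xi$ is an independent standard normal vector. Then
$$\mathbb P(\|\mathbf Qy\|\le C_2\sqrt n)\le e^{C_2^2\beta n/2}\,\mathbb Ee^{-\beta\|\mathbf Qy\|^2/2}=e^{C_2^2\beta n/2}\,\mathbb E_\xi\mathbb E_{\mathbf H}e^{i\zeta^\top y}.$$
For $|a|\le\pi$, the characteristic function of a $\mathrm{Bernoulli}(p)$ variable has modulus at most $e^{-cp(1-p)a^2}$ at $a$. Put $a_0=c_1q/\theta$ with $c_1$ small, and let $\chi(x)=\min\{|x|,(a_0-|x|)_+\}$. Independence of the entries gives
$$|\mathbb E_{\mathbf H}e^{i\zeta^\top y}|\le\exp\big(-cn^{-1}\|w_J\|^2\Psi^2\big)\le\exp(-cK\eta^{1/3}\Psi^2),\qquad\Psi^2=\sum_j\chi(\zeta_j)^2.$$

Each $\zeta_j$ has standard deviation at most $\sqrt\beta/\eta\le a_0/2$, because $q\ge(\log n)^5$. Hence $\mathbb E\Psi^2\ge c\beta\operatorname{tr}\mathbf Q^2\ge c\beta n\eta^{-1/3}$. The function $\Psi$ is $(\sqrt\beta/\eta)$-Lipschitz in $\xi$, and $n\eta^{5/3}\ge n^{1/6}$. By Gaussian concentration, $\Psi^2\ge c\beta n\eta^{-1/3}$ except with probability $e^{-cn\eta^{5/3}}$. So (C.1) has probability at most
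$$e^{C\beta n}\big(e^{-cK\beta n}+e^{-cn\theta^{-5/3}}\big).$$

*Step 3: the union bound.* Note that $\beta\theta^{5/3}\to0$ as $\theta\to\infty$. For large $K$ and $L_0$, the sum over the choices in Step 1 is therefore at most $2e^{-\beta n}$. Since $\beta n\ge\frac12\log n$, the sum over dyadic $\theta$ tends to zero. ∎

## Appendix D. Identification of the variance

**Lemma D.1.** *Let a Hilbert space carry a unital $*$-representation of $C(\mathcal X)$ and a bounded operator $\ell$ with $\ell^*f\ell=Sf$ for all $f\in C(\mathcal X)$. Let $u,u'$ be eigenvectors of $\ell+\ell^*$ whose eigenvalues $\lambda,\lambda'$ are regular points of $\operatorname{supp}\mu$. Then*
$$(u,fu')=\langle f\sigma_\lambda^2\rangle\,(u,u')\qquad\text{for all }f\in C(\mathcal X).\tag{D.1}$$

*Proof.* Inner products are antilinear in the first argument. Call $\zeta$ a *wave at $\lambda$* if $\zeta=-m\ell\zeta$ for $m=m_\lambda$ or for $m=\bar m_\lambda$.

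First, (D.1) holds for waves. Suppose $\zeta_j=-m_j\ell\zeta_j$ for $j=1,2$, and put $\Theta(f)=(\zeta_1,f\zeta_2)$. Then
$$\Theta(f)=\Theta\big(S(\bar m_1m_2f)\big)=\langle fh\rangle,\qquad h(y)=\bar m_1(y)m_2(y)\,\Theta(s(\cdot,y)).$$
Thus $h=\bar m_1m_2Sh$, and Lemma A.2 gives $\Theta(f)=\Theta(1)\langle f\sigma_\lambda^2\rangle$.

It remains to show that $u$ is a linear combination of waves at $\lambda$. Write $m=m_\lambda$, $\sigma=\sigma_\lambda$ and $\omega=S\sigma^2=\sigma^2/|m|^2$. Define
$$(a,a')_\omega=(a,\omega a'),\qquad T=-\bar m\ell,\qquad\mathcal Pf=S(\sigma^2f)/\omega.$$
Then
$$(Ta,fTa')_\omega=(a,(\mathcal Pf)a')_\omega.\tag{D.2}$$
Since $\mathcal P1=1$, the operator $T$ is an isometry for this inner product.

By (2.1), $\ell+\ell^*-\lambda=(1+\ell^*m)(m^{-1}+\ell)$. Hence $\zeta=\omega^{-1}(m^{-1}+\ell)u$ satisfies $\ell^*m\omega\zeta=-\omega\zeta$. This gives $(T\zeta,\zeta)_\omega=\|\zeta\|_\omega^2$, so $T\zeta=\zeta$ and $\zeta$ is a wave. Exchanging $m$ and $\bar m$ shows that $\zeta'=\omega^{-1}(\bar m^{-1}+\ell)u$ is a wave too. By Proposition 2.2(b),
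$$\zeta'-\zeta=2i\langle\operatorname{Im}m\rangle\,u.$$
This finishes the proof unless $m$ is real.

If $m$ is real, then $u-Tu=g\zeta$ with $g=m\omega$. We show that $\zeta=0$, so that $u$ is itself a wave. The Markov operator $\mathcal P$ is self-adjoint in $L^2(\pi)$, where $\pi$ is the probability measure proportional to $\sigma^2\omega\,dF$. Its kernel is strictly positive, so $-1$ is not an eigenvalue. Let $\nu\ne0$ be the spectral measure of $g$ for $\mathcal P$. Using $\zeta=T^j\zeta$, then (D.2), then (D.1) for waves, we get
$$(g\zeta,T^jg\zeta)_\omega=(\zeta,(\mathcal P^jg)g\zeta)_\omega=\|\zeta\|_\omega^2\int y^j\,d\nu(y).$$
Since $\sum_{j<N}T^jg\zeta=u-T^Nu$, it follows that
$$\|\zeta\|_\omega^2\int\frac1N\sum_{i,j<N}y^{|i-j|}\,d\nu(y)\le\frac{4\|u\|_\omega^2}{N}.$$
The integrand is nonnegative, and on $(-1,1]$ it tends to $(1+y)/(1-y)\in(0,\infty]$. Fatou's lemma gives $\zeta=0$. ∎

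**Lemma D.2.** *Fix regular $\lambda,\lambda'\in\operatorname{supp}\mu$, a real $f\in C(\mathcal X)$ and $\epsilon>0$. There is $K$ such that w.h.p., for all unit vectors $u,u'\in\mathbb R^n$,*
$$|u^\top fu'-\langle f\sigma_\lambda^2\rangle u^\top u'|\le2\epsilon+K\big(\|(\mathbf H-\lambda)u\|^2+\|(\mathbf H-\lambda')u'\|^2\big).$$

*Proof.* Subtracting a constant from $f$, assume $\langle f\sigma_\lambda^2\rangle=0$. Put
$$\Phi=\begin{pmatrix}0&f\\f&0\end{pmatrix},\qquad\mathbf Y=\begin{pmatrix}\mathbf H-\lambda&0\\0&\mathbf H-\lambda'\end{pmatrix}.$$
We claim that $\Phi\preceq\epsilon+K\mathbf Y_{\rm free}^2$ for some $K$ and all large $n$. Otherwise, along a subsequence there are unit vectors $a_n$ with $(a_n,\Phi a_n)\ge\epsilon$ and $\|\mathbf Y_{\rm free}a_n\|\to0$. In the Hilbert space ultraproduct, the operators $\ell_n$ define an operator $\ell$ as in Lemma D.1. The $a_n$ define vectors $u,u'$ with $(\ell+\ell^*)u=\lambda u$, $(\ell+\ell^*)u'=\lambda'u'$ and $2\operatorname{Re}(u,fu')\ge\epsilon$. This contradicts (D.1).

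For $x\in[2\epsilon,2\epsilon+\|f\|_\infty]$, consider
$$\mathbf Z(x)=\begin{pmatrix}x-\Phi&\mathbf Y\\\mathbf Y&-1/K\end{pmatrix}.$$
Its Schur complement is $x-\Phi+K\mathbf Y^2$. By the claim, $\mathbf Z_{\rm free}(x)^{-1}$ is bounded uniformly in $x$ and large $n$. Applying Theorem B.1 on a fixed fine grid of values of $x$, we find that w.h.p. $\mathbf Z(x)$ is invertible on the whole interval. Then $x-\Phi+K\mathbf Y^2$ is invertible there too. It is positive definite at the right endpoint, and hence at $x=2\epsilon$. Testing against $(u,\pm u')$ proves the lemma. ∎

## Appendix E. Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

For a function $g$ on $\mathcal X$, write $(\mathbf Hg)_i=\sum_jH_{ij}g(X_j)$.

**Proposition E.1.** *Fix regular $\lambda_1,\dots,\lambda_k\in\operatorname{supp}\mu$, real numbers $c_1,\dots,c_k,\vartheta$, and real $f,g\in C(\mathcal X)$ with $|f|\le1$. Put*
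$$\phi(x,y)=f(x)\cos(y+\vartheta),\qquad\tau^2=\sum_ac_a^2\sigma_{\lambda_a}^2,\qquad\phi_*=\mathbb E\,\phi\big(X,(Sg^2+\tau^2)^{1/2}(X)\,Z_1\big).$$
*For every $\epsilon>0$ there is $\gamma>0$ such that w.h.p.*
$$\Big|\frac1n\sum_i\phi\Big(X_i,(\mathbf Hg)_i+\sqrt n\sum_ac_au_a(i)\Big)-\phi_*\Big|\le\epsilon$$
*for all orthonormal eigenvectors $u_1,\dots,u_k$ of $\mathbf M$ with non-outlier eigenvalues satisfying $|\hat\lambda_a-\lambda_a|\le\gamma$.*

*Proof.* Since $f$ may be replaced by $-f$, it suffices to bound the average above by $\phi_*+C\epsilon$. We choose, in this order, a small $\delta$, a large $L\ge1$, a large $\beta$, a fine partition of $\mathcal X$, and a small $\gamma$. The constants $c,C$ depend on none of these.

Up to an $F$-null set, partition $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_N$ of small diameter, positive mass and $F$-null boundary. Let $V_l=\{i:X_i\in\mathcal X_l\}$ and $n_l=|V_l|$. Let $\Pi_0$ be the projection onto vectors that are constant on each $V_l$. Let $\bar s,\bar g,\bar\tau^2$ be the cell averages of $s,g,\tau^2$.

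For a tuple $w=(w_1,\dots,w_k)$ of vectors in $\mathbb R^n$, write $y=\sum_ac_aw_a$, and set
$$\mathrm d(y)^2=\sum_l\big(\|y_{V_l}\|-\bar\tau_l\sqrt{n_l}\big)^2.$$
Let $\mathcal T$ be the deterministic finite set of tuples with entries in $\delta\mathbb Z\cap[-L,L]$ such that $\|\Pi_0w_a\|^2\le\delta n$ for all $a$ and $\mathrm d(y)^2\le\delta n$.

The function $\psi(x)=2L^2(\sqrt{1+x^2/L^2}-1)$ has three bounded derivatives and satisfies $\frac12\min(x^2,L^2)\le\psi(x)\le x^2$. For a symmetric matrix $\mathbf Y$, define
$$\Phi_{\mathbf Y}(w)=\frac1n\sum_i\phi\big(X_i,(\mathbf Y\bar g)_i+y_i\big)-\frac1{\delta n}\sum_{a,i}\psi\big(((\mathbf Y-\lambda_a)w_a)_i\big).$$

*Step 1: eigenvectors give points of $\mathcal T$.* Obtain $w_a$ from $\sqrt n\,u_a$ by setting the entries larger than $L$ in modulus to zero and rounding the others toward zero. By Lemmas B.3(b) and C.1, we can choose $L$ so that w.h.p. $\|w_a-\sqrt n\,u_a\|\le2\delta\sqrt n$. We also have $\|(\mathbf H-\lambda_a)u_a\|\le2\gamma$.

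For a deterministic unit vector $e$ and $z=\lambda_a+i\gamma$, Lemmas A.1 and B.2 give $\|\mathbf G(z)e\|^2\le C/\gamma$ w.h.p. Hence
$$|e^\top u_a|\le\|\mathbf G(z)e\|\,\|(\mathbf H-z)u_a\|\le C\sqrt\gamma,$$
and so $\|\Pi_0u_a\|^2\le CN\gamma$.

Next, apply Lemma D.2 to continuous functions that approximate the indicator of $\mathcal X_l$ from above and below. For small $\gamma$, this makes $\|(\sum_ac_au_a)_{V_l}\|^2$ arbitrarily close to $\bar\tau_l^2F(\mathcal X_l)$.

It follows that $w\in\mathcal T$ when $\gamma$ is small. The second term of $\Phi_{\mathbf H}(w)$ has modulus at most $C\delta$, and $\phi$ is 1-Lipschitz in its second argument. So w.h.p. every average in the proposition is at most
$$\max_{\mathcal T}\Phi_{\mathbf H}+C\delta+C\|g-\bar g\|_\infty.\tag{E.1}$$
If $\mathcal T$ is empty, there are no such eigenvectors on this event, and nothing remains to prove.

*Step 2: passage to a Gaussian matrix.* Let $\mathbf K$ be symmetric with independent entries $K_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})\bar s(X_i,X_j)/n)$ for $i\le j$. Put
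$$Q(\mathbf Y)=\frac1{\beta n}\log\sum_{w\in\mathcal T}e^{\beta n\Phi_{\mathbf Y}(w)}.$$
Since $|\mathcal T|\le(2L/\delta+1)^{kn}$, we can choose $\beta$, independently of the partition, so that $|Q(\mathbf Y)-\max_{\mathcal T}\Phi_{\mathbf Y}|\le\delta$.

An entry $Y_{ij}$ affects only the terms of $\Phi_{\mathbf Y}$ indexed by $i$ and $j$. Hence the first three derivatives of $Q$ in $Y_{ij}$ are bounded by $C'/n$, where $C'$ depends on $\delta,L,\beta$ but not on the partition. Replace the entries one at a time and use Taylor's formula with $\mathbb E|H_{ij}|^3\le C/(nq)$. This gives
$$|\mathbb EQ(\mathbf H)-\mathbb EQ(\mathbf K)|\le CC'\big(\|s_n-\bar s\|_\infty+1/q\big).$$
By the Efron–Stein inequality, both $Q(\mathbf H)$ and $Q(\mathbf K)$ have variance $O(1/n)$. For a fine partition we conclude that w.h.p.
$$\max_{\mathcal T}\Phi_{\mathbf H}\le\max_{\mathcal T}\Phi_{\mathbf K}+3\delta.\tag{E.2}$$

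*Step 3: reduction to subspaces of small dimension.* Let $\mathcal I=\bigcup_a[\lambda_a-\delta^{1/4},\lambda_a+\delta^{1/4}]$. W.h.p., $\|\mathbf K\|\le C$ and $\mathbf K$ has at most $C\delta^{1/4}n$ eigenvalues in $\mathcal I$. To see the latter, apply Theorem B.1 and the second bound in (A.1) to the variance profile of $\mathbf K$. They give $\mathbb E\operatorname{tr}\operatorname{Im}(\mathbf K-z)^{-1}\le Cn$ for fixed $z$ and large $n$, which bounds the expected count. Changing one row and column changes the count by $O(1)$, so its fluctuations are $O(\sqrt n)$.

Take $w\in\mathcal T$ with $\Phi_{\mathbf K}(w)\ge-1$. The other tuples can be ignored, because $\phi_*\ge-1$. Put $r_a=(\mathbf K-\lambda_a)w_a$ and $I=\{i:\max_a|r_a(i)|>L\}$. Since $\sum_{a,i}\psi(r_a(i))\le2\delta n$,
$$L^2|I|\le4\delta n,\qquad\|(r_a)_{I^c}\|^2\le4\delta n,\qquad\|(w_a)_I\|^2\le4\delta n.$$

Let $\mathcal V_I$ be the space of vectors that vanish on $I$ and sum to zero on each $V_l$, and let $\Pi$ be the projection onto it. We claim that $\|w_a-\Pi w_a\|^2\le C\delta n$. The sets $V_l$ with $|V_l\cap I|>n_l/2$ contain at most $2|I|$ vertices, so they contribute at most $8\delta n$. The other sets contribute at most $\|(w_a)_I\|^2+2\|\Pi_0(w_a)_{I^c}\|^2\le C\delta n$. This proves the claim.

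Let $\mathbf K_I$ be the operator $\Pi\mathbf K\Pi$ on $\mathcal V_I$, and let $\mathcal E_I$ be its spectral subspace for $\mathcal I$. The bounds above give $\|(\mathbf K_I-\lambda_a)\Pi w_a\|\le C\sqrt{\delta n}$. Hence $y$ is within $C\delta^{1/4}\sqrt n$ of the set
$$\mathcal Y_I=\{y'\in\mathcal E_I:\ \mathrm d(y')\le C\delta^{1/4}\sqrt n\}.$$
The space $\mathcal V_I$ has codimension at most $|I|+N$. Interlacing therefore gives $\dim\mathcal E_I\le C\delta^{1/4}n$ for all $I$ with $|I|\le4\delta n$.

*Step 4: rotation invariance.* Fix such a set $I$, and put $h=\mathbf K\bar g$. For $a,a'\in\mathcal V_I$,
$$\operatorname{Cov}(a^\top\mathbf Ka',h_i)=\frac1n\sum_j\bar s(X_i,X_j)\,\bar g(X_j)\,(a_ia'_j+a'_ia_j)=0,$$
because $a$ and $a'$ sum to zero on each $V_l$. Thus $\mathbf K_I$ is independent of $h$. The law of $\mathbf K_I$ is invariant under the product over $l$ of the orthogonal groups of $\mathcal V_I\cap\mathbb R^{V_l}$. We may therefore replace $\mathcal Y_I$ by $\mathbf O\mathcal Y_I$, where $\mathbf O$ is an independent Haar element of this product, and condition on $\mathbf K_I$ and $h$.

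Fix $y'\in\mathcal Y_I$, and let $\xi$ be standard normal in $\mathbb R^n$. We can realize $\mathbf Oy'$ by rescaling each $(\Pi\xi)_{V_l}$ to have length $\|y'_{V_l}\|$. Then
$$\|\mathbf Oy'-\bar\tau\xi\|\le\mathrm d(y')+C\Big(\sum_l(\|\xi_{V_l}\|-\sqrt{n_l})^2\Big)^{1/2}+C\|\xi-\Pi\xi\|.$$
The last two terms are $C$-Lipschitz in $\xi$ and have mean at most $C\sqrt{|I|+N}$. Apply Gaussian concentration to them, and Hoeffding's inequality to $\sum_i\phi(X_i,h_i+\bar\tau(X_i)\xi_i)$. For small $\delta$, this gives
$$\frac1n\sum_i\phi\big(X_i,h_i+(\mathbf Oy')_i\big)\le\Theta(h)+\epsilon,\qquad\Theta(h)=\frac1n\sum_i\mathbb E_Z\,\phi\big(X_i,h_i+\bar\tau(X_i)Z_1\big),$$
except with probability $3e^{-c\epsilon^2n}$.

The set $\mathcal Y_I$ lies in a ball of radius $C\sqrt n$. When $\dim\mathcal E_I\le C\delta^{1/4}n$, it has a $\delta\sqrt n$-net of size at most $\exp(C\delta^{1/4}\log(1/\delta)n)$. The number of sets $I$ is at most $\exp(C\delta\log(1/\delta)n)$. For small $\delta$, a union bound shows that w.h.p.
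$$\max_{\mathcal T}\Phi_{\mathbf K}\le\max\{\phi_*,\Theta(h)+2\epsilon\}.$$

Finally, $h$ is a centered Gaussian vector whose covariance matrix has bounded norm, and $\Theta$ is $n^{-1/2}$-Lipschitz. So $\Theta(h)$ has variance $O(1/n)$. For a fine partition and large $n$, $\operatorname{Var}h_i$ is uniformly close to $Sg^2(X_i)$, and hence $|\mathbb E\Theta(h)-\phi_*|\le\epsilon$. Together with (E.1) and (E.2), this proves the proposition. ∎

*Proof of Theorem 3.1.* The count of outliers is Lemma B.3(a). By Lemma A.1, the non-outlier eigenvalues in $\Lambda$ lie within $o(1)$ of $\Lambda\cap\operatorname{supp}\mu$. Cover $(\Lambda\cap\operatorname{supp}\mu)^k$ by finitely many of the neighborhoods given by Proposition E.1 with $g=0$, and use the continuity of $\sigma_\lambda$. This proves the theorem for the test functions $f(x)\cos(c^\top y+\vartheta)$.

Countably many of these functions separate the probability measures on $\mathcal X\times\mathbb R^k$. All the measures in question lie in the weakly compact set where $\int\|y\|^2\le k$. On that set these functions therefore generate the weak topology, and the result follows for every bounded continuous $\phi$. ∎

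*Proof of Theorem 3.2.* By Lemma B.3(c), the extra eigenvalues of $\mathbf M$ are non-outliers close to $\pm\lambda_+$. Apply Proposition E.1 to each of the $2^k$ sign patterns, and recall that $\sigma_{-\lambda_+}=\sigma_{\lambda_+}$. Let $U_i$ be the $i$-th row of the matrix of extra unit eigenvectors. For any continuous vector-valued $g$, the empirical law of $(X_i,(\mathbf Hg)_i,\sqrt n\,U_i)$ then converges weakly in probability to the law of
$$\big(X,\ [S(gg^\top)(X)]^{1/2}Z',\ \sigma_{\lambda_+}(X)Z\big).$$

Now use Theorem 2.1, together with $t_n\to t$, $\mathbf X^\top\mathbf X/n\to\Delta$, $\tilde{\mathbf X}^\top\tilde{\mathbf X}\to\tilde\Delta$ and $\|\mathbf H\|\le C$. The middle component of the $i$-th triple equals $\Xi(X_i)(\mathbf Hg)_i+r_i$, where $n^{-1}\sum_i\|r_i\|^2\to0$ in probability. For the ASE, $g(x)=x$ and $\Xi=\Delta^{-1}$. For the LSE,
$$g(x)=\begin{pmatrix}x/\sqrt{t(x)}\\\sqrt{t(x)}\end{pmatrix},\qquad\Xi(x)=\Big[\tilde\Delta^{-1}\ \Big|\ -\frac{x}{2t(x)}\Big].$$
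In the two cases $\Xi\,S(gg^\top)\,\Xi^\top$ equals $\Sigma$ and $\tilde\Sigma$ respectively.

The extra eigenvalues of $\mathbf A$ have modulus $q(\lambda_++o(1))$, and those of $\mathcal L(\mathbf A)$ have modulus $(\tilde\lambda_++o(1))/q$. This gives the stated scalings and proves the convergence of the empirical laws. Without conditioning on the latent positions, the $n$ triples are exchangeable. Taking expectations therefore gives the limit for a fixed index. ∎

*Proof of Corollary 3.3.* Part (a) follows from Theorem 3.2 and Proposition 2.2(c).

For (b), condition on the labels. Within block $l$, the empirical law of the rows of $\sqrt n\,\mathbf U$ converges weakly to $\mathcal N(0,\sigma^2(\nu_l)\mathbf I_k)$. The overall second moment equals $k$ for every $n$ and in the limit, so the convergence also holds in the quadratic Wasserstein distance.

Let $\mathbf V$ be independent of $\mathbf U$, with independent rows $\mathcal N(0,\sigma^2(X_i)\mathbf I_k)$. Then there is a block-preserving permutation matrix $\mathbf J$ such that $\mathbf E=\sqrt n\,\mathbf U-\mathbf J\mathbf V$ satisfies $\|\mathbf E\|_F^2/n\to0$ in probability. Let $\mathbf J'$ be an independent uniform block-preserving permutation. Then $\mathbf J'\mathbf U$ has the law of $\mathbf U$, and $\mathbf J'\mathbf J\mathbf V$ has the law of $\mathbf V$. Since $w$ sums to zero on each block,
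$$\mathbb E\big[\|w^\top\mathbf J'\mathbf E\|^2\mid\mathbf E\big]\le C\|\mathbf E\|_F^2/n\to0.$$
The result follows because $\mathbf V^\top w\sim\mathcal N\big(0,\sum_iw_i^2\sigma^2(X_i)\,\mathbf I_k\big)$. The proof for the Laplacian is identical. ∎
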